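\documentclass[10pt,journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\rv}[1]{\mathtt{#1}}
\newcommand{\rvc}[1]{\vec{\mathtt{#1}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\pcov}{pcov}

\title{Second Differences and Complex ICA Models: Short Proofs of
Separability, Identifiability and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Eriksson and Koivunen that
characterizes the separable complex-valued independent component analysis
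(ICA) models. A single second difference of the logarithm of the
characteristic function shows both that sources which remain mixed are normal
and that their circularity coefficients agree. No moments or densities are
assumed. The proof uses no matrix factorization and none of the theorems of
Darmois-Skitovich, Marcinkiewicz and Cram\'er. Self-contained proofs of the
complex Darmois-Skitovich theorem and of the identifiability and uniqueness
theorems are also presented.
\end{abstract}

\section{Introduction}\label{sec:intro}

Independent component analysis (ICA) \cite{Comon} seeks to undo an unknown
linear mixing of statistically independent signals. In the complex-valued
problem one observes
\begin{equation}\label{eqn:model}
  \rvc{x}=\bs{A}\rvc{s},
\end{equation}
where neither the complex matrix $\bs{A}$ nor the distribution of the sources
$\rvc{s}$ is known. Eriksson and Koivunen \cite{EK} gave conditions under which
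this model is separable, identifiable and unique. The central one is necessary
and sufficient: the model is separable exactly when $\bs{A}$ has full column
rank and the normal sources have pairwise different circularity coefficients.
Thus, unlike in the real case, several sources may be normal.

Two routes to results of this kind are known. The first goes through the
Darmois-Skitovich theorem or its relatives \cite{Comon,KLR,TheisSP,EK}; a recent
complete account for real sources is \cite{Forre}. Repeated differencing shows
that the logarithm of a characteristic function is a polynomial,
Marcinkiewicz's theorem lowers the degree to two, and Cram\'er's theorem passes
from a sum to its terms. In \cite{EK} the normal sources are then detached from
the others by two further lemmas, and are separated by means of the uniqueness
of the strong-uncorrelating transform, which rests on Takagi's factorization.
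The second route uses the fact that independence makes the Hessian of the
logarithm of the density, or of the characteristic function, diagonal. It was
developed by Theis \cite{TheisNC,TheisEU}; see also \cite{Lin},
\cite[Sec.~3.2]{HKM} and \cite[App.~D]{BBS}. This route is much shorter, but it
needs second derivatives, and the versions known to us allow at most one normal
source.

In this paper the separability theorem is obtained in full generality from one
identity, Eq.~(\ref{eqn:key}). We take one difference along a coordinate axis
of the \emph{sources} and another along a coordinate axis of the
\emph{outputs}. Only one source and one output survive. If the output is
involved in two sources, the two sides of the identity are functions of
unrelated variables, and so both are constant. Their constancy gives normality,
and their equality gives equal circularity coefficients. The Hessian argument is
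the closest predecessor, and the use of differences in place of derivatives is
classical \cite{KLR}. The contribution here is the choice of the two directions,
and the observation that the resulting identity settles the normal and the
non-normal sources at the same time.

The same identity gives identifiability and uniqueness when $\bs{A}$ has full
column rank. The remaining cases, and the complex Darmois-Skitovich theorem, are
also proved in full, so that all of Theorems~4--8 of \cite{EK} are covered. For
these remaining statements we claim only a shorter arrangement of the classical
argument, not a new method. No result of \cite{EK} is used.

The rest of the paper has two parts. Section~\ref{sec:char} contains two
characterization theorems, one for square transforms and one for general linear
forms. Section~\ref{sec:ica} applies them to the ICA model. Two lemmas on
analytic characteristic functions are proved in the Appendix. The proof of
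separability consists of Lemma~\ref{lem:quadratic}, Theorem~\ref{thm:square} and
Section~\ref{ssc:sep} alone.

\section{Characterizations of Complex Normal Random Variables}\label{sec:char}

After the notation is fixed in Section~\ref{ssc:notation}, normal variables are
described by their second differences in Section~\ref{ssc:normal}. The main
argument is in Section~\ref{ssc:square}. General linear forms are treated in
Section~\ref{ssc:DS}.

\subsection{Notation and standard facts}\label{ssc:notation}

Random variables (r.v.s) and random vectors (r.vc.s) are written $\rv{s}$ and
$\rvc{s}$. The imaginary unit is $\jmath$, conjugation is $^*$, and $\eqd$ is
equality in distribution. An r.v. is \emph{degenerate} if it is almost surely
constant. A square matrix is \emph{monomial} if it is the product
$\bs{\Lambda}\bs{P}$ of a nonsingular diagonal matrix and a permutation matrix.
A \emph{wide sense polynomial} on $\CC$ is a polynomial in $z$ and $z^*$, or
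equivalently in the real and imaginary parts of $z$. We put
$\Delta_uf(w)=f(w+u)-f(w)$.

The characteristic function (c.f.) of $\rvc{x}$ is
\begin{equation}
  \varphi_{\rvc{x}}(\bs{z})=\E\exp\bigl(\jmath\re(\bs{z}^T\rvc{x})\bigr).
\end{equation}
(In \cite{EK} the argument is conjugated, which affects no statement below.) Its
continuous logarithm with value $0$ at the origin is denoted by
$\psi_{\rvc{x}}$. It exists near the origin, and everywhere if
$\varphi_{\rvc{x}}$ has no zeros. Unless otherwise stated, identities between
such logarithms are meant for all sufficiently small values of the variables. If
$\rvc{s}$ has independent components and $\bs{A}$ has columns $\bs{a}_k$, then
\begin{equation}\label{eqn:sum}
  \psi_{\bs{A}\rvc{s}}(\bs{z})=\sum_k\psi_{\rv{s}_k}(\bs{a}_k^T\bs{z}).
\end{equation}

We use the following textbook facts.
\begin{enumerate}[(F1)]
\item If $\rvc{s}$ has independent nondegenerate components and
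  $\bs{c}^T\rvc{s}$ is degenerate, then $\bs{c}=\bs{0}$. Indeed, each
  $c_k\rv{s}_k$ is then independent of itself.
\item A continuous function with $f(u+v)=f(u)+f(v)$ for
  $|u|,|v|<\varepsilon$ is real-linear on the disc $|u|<\varepsilon$.
\item If the c.f. of a real r.v. is infinitely differentiable near $0$, then all
  moments exist and are given by the derivatives at $0$
  \cite[Sec.~2.3]{Lukacs}.
\item A real normal distribution is determined by its moments
  \cite[Sec.~30]{Billingsley}.
\end{enumerate}

\subsection{Second differences of complex normal variables}\label{ssc:normal}

A complex r.v. $\rv{s}$ is \emph{normal} if $\re(u\rv{s})$ is a real, possibly
degenerate, normal r.v. for every $u\in\CC$. Circularity is not required. Write
\begin{equation}
  \cov[\rv{s}]=\E|\rv{s}-\E\rv{s}|^2,\qquad
  \pcov[\rv{s}]=\E(\rv{s}-\E\rv{s})^2 .
\end{equation}
The \emph{circularity coefficient} of a nondegenerate normal r.v. is
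$\lambda[\rv{s}]=|\pcov[\rv{s}]|/\cov[\rv{s}]$.

For a normal r.v., $\Delta_u\Delta_v\psi_{\rv{s}}(w)$ is minus the covariance of
$\re(u\rv{s})$ and $\re(v\rv{s})$. Since $2\re a\re b=\re(ab^*+ab)$, this reads
\begin{equation}\label{eqn:normal}
  \Delta_u\Delta_v\psi_{\rv{s}}(w)
  =-\tfrac12\re\bigl(\cov[\rv{s}]\,uv^*+\pcov[\rv{s}]\,uv\bigr).
\end{equation}
Note that a function $\re(\alpha uv^*+\beta uv)$ of small $u,v$ determines the
complex numbers $\alpha$ and $\beta$. Varying $u$ gives $\alpha v^*+\beta v$,
and $v$ may then be taken real or imaginary.

\begin{lemma}\label{lem:quadratic}
If $\Delta_u\Delta_v\psi_{\rv{s}}(w)$ does not depend on $w$ for small $u,v,w$,
then $\rv{s}$ is normal.
\end{lemma}
\begin{IEEEproof}
Let $\psi=\psi_{\rv{s}}$ and
$D(u,v)=\Delta_u\Delta_v\psi(0)=\psi(u+v)-\psi(u)-\psi(v)$. Then
\[
  D(w+u,v)-D(w,v)=\Delta_u\Delta_v\psi(w)=D(u,v).
\]
By (F2) and symmetry, $D$ is real-bilinear near the origin. Hence
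$\psi(u)-\frac12D(u,u)$ is additive there, and by (F2) again $\psi$ is a wide
sense polynomial of degree at most two. For fixed $u\in\CC$, the logarithm of
the c.f. of $\re(u\rv{s})$ is $t\mapsto\psi(tu)$. By (F3) this r.v. has all
moments, and its cumulants beyond the second vanish. By (F4) it is normal.
\end{IEEEproof}

\subsection{Square transforms that preserve independence}\label{ssc:square}

\begin{theorem}\label{thm:square}
Let each of the complex r.vc.s $\rvc{s}$ and $\rvc{y}=\bs{B}\rvc{s}$ consist of
$m$ independent nondegenerate components. If $\bs{B}$ is not monomial, then two
components of $\rvc{s}$ are normal and have equal circularity coefficients.
\end{theorem}
\begin{IEEEproof}
By (F1) for $\rvc{y}$, the matrix $\bs{B}=(b_{ik})$ has an inverse
$\bs{C}=(c_{ki})$. Independence gives
\begin{equation}\label{eqn:twosums}
  \sum_{k=1}^m\psi_{\rv{s}_k}(w_k)=\sum_{i=1}^m\psi_{\rv{y}_i}(z_i),
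\end{equation}
where $\bs{w}=\bs{B}^T\bs{z}$ and $\bs{z}=\bs{C}^T\bs{w}$ are two coordinate
systems on the same space.

Fix $k$ and $i$, and consider two translations of this space. The first adds $u$
to $w_k$ and fixes the other $w$-coordinates, so it adds $c_{ki}u$ to $z_i$. The
second adds $v$ to $z_i$ and fixes the other $z$-coordinates, so it adds
$b_{ik}v$ to $w_k$. Differencing along the first removes all terms but the $k$th
on the left of (\ref{eqn:twosums}). Differencing along the second removes all
terms but the $i$th on the right. The two operations commute, and applying both
leaves
\begin{equation}\label{eqn:key}
  \boxed{\;\Delta_u\Delta_{b_{ik}v}\,\psi_{\rv{s}_k}(w_k)
  =\Delta_{c_{ki}u}\Delta_v\,\psi_{\rv{y}_i}(z_i).\;}
\end{equation}

The matrix $\bs{C}$ is nonsingular and not monomial, so one of its columns has
two nonzero entries, say $c_{ki}$ and $c_{li}$ with $k\neq l$. By adjusting
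$w_l$, we can give $w_k$ and $z_i=\sum_qc_{qi}w_q$ any pair of small values.
Therefore the left side of (\ref{eqn:key}) does not depend on $w_k$, and the
right side does not depend on $z_i$.

Since $c_{ki}\neq0$, Lemma~\ref{lem:quadratic} shows that $\rv{y}_i$ is normal.
As $\cov[\rv{y}_i]>0$, the right side of (\ref{eqn:key}) is not identically zero
by (\ref{eqn:normal}). Hence $b_{ik}\neq0$, and Lemma~\ref{lem:quadratic} shows
that $\rv{s}_k$ is normal. Inserting (\ref{eqn:normal}) on both sides of
(\ref{eqn:key}) and comparing coefficients, we get
\begin{equation}\label{eqn:coefficients}
\begin{split}
  b_{ik}^*\cov[\rv{s}_k]&=c_{ki}\cov[\rv{y}_i],\\
  b_{ik}\pcov[\rv{s}_k]&=c_{ki}\pcov[\rv{y}_i].
\end{split}
\end{equation}
Dividing the moduli gives $\lambda[\rv{s}_k]=\lambda[\rv{y}_i]$. With $k$ and
$l$ interchanged, the same argument shows that $\rv{s}_l$ is normal and
$\lambda[\rv{s}_l]=\lambda[\rv{y}_i]$.
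\end{IEEEproof}

\begin{remark}
When all variances are finite, (\ref{eqn:coefficients}) computes the covariance
and the pseudo-covariance between $\rv{s}_k$ and $\rv{y}_i$ in two ways, from
$\rvc{y}=\bs{B}\rvc{s}$ and from $\rvc{s}=\bs{C}\rvc{y}$.
Equation~(\ref{eqn:key}) is a form of this computation that needs no moments and
also holds away from the origin.
\end{remark}

\subsection{General linear forms and the Darmois-Skitovich theorem}
\label{ssc:DS}

If the columns of the mixing matrix are linearly dependent, there need not be a
direction that removes all sources but one. The unwanted terms are then removed
one at a time, as in the real theory \cite{KLR,Forre}. Doing so by directional
derivatives is a standard device for sums of functions of linear forms
\cite{DiaconisShahshahani}; see \cite{GhuryeOlkin,Almira} for the related
functional equation. Below, this is done directly in $\CC^p$ and collinear
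columns are allowed. As a result one theorem contains both Theorems~4 and~5 of
\cite{EK}, and no reduction to two dimensions is needed.

\begin{theorem}\label{thm:general}
Let $\bs{A}\rvc{s}\eqd\bs{B}\rvc{r}$, where each of $\rvc{s}$ and $\rvc{r}$ has
independent components, and $\bs{A}$ and $\bs{B}$ are arbitrary complex matrices
with columns $\bs{a}_k,\bs{b}_l\in\CC^p$. For a nonzero $\bs{a}\in\CC^p$, define
the r.v.s $\rv{s}_{\bs{a}}$ and $\rv{r}_{\bs{a}}$ by
\[
  \bs{a}\,\rv{s}_{\bs{a}}=\sum_{\bs{a}_k\in\CC\bs{a}}\bs{a}_k\rv{s}_k,\qquad
  \bs{a}\,\rv{r}_{\bs{a}}=\sum_{\bs{b}_l\in\CC\bs{a}}\bs{b}_l\rv{r}_l .
\]
\begin{enumerate}[(i)]
\item The function $f=\psi_{\rv{s}_{\bs{a}}}-\psi_{\rv{r}_{\bs{a}}}$ is a wide
  sense polynomial near the origin. If $\varphi_{\bs{A}\rvc{s}}$ has no zeros,
  this holds on all of $\CC$.
\item If $\bs{a}_k\neq\bs{0}$ is not a multiple of any column of $\bs{B}$, then
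  $\rv{s}_k$ is normal.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Let $\bs{c}_1,\ldots,\bs{c}_N$ be the columns of $\bs{A}$ and $\bs{B}$ that
lie outside $\CC\bs{a}$. By (\ref{eqn:sum}),
\begin{equation}\label{eqn:forms}
  f(\bs{a}^T\bs{z})=\sum_{q=1}^Nf_q(\bs{c}_q^T\bs{z})
\end{equation}
with continuous functions $f_q$. Choose $\bs{h}_q$ with $\bs{a}^T\bs{h}_q=1$ and
$\bs{c}_q^T\bs{h}_q=0$. Suppose first that all the functions are smooth. For
each $q$, take one real directional derivative, along either $\bs{h}_q$ or
$\jmath\bs{h}_q$. This annihilates the right side. Hence every partial
derivative of $f$ of order $N$ vanishes, and $f$ is a wide sense polynomial of
degree less than $N$.

In general, convolve (\ref{eqn:forms}) with a smooth probability density on
$\CC^p$ supported near the origin. Each term becomes a smooth function of the
same linear form. Letting the support shrink, we see that on a fixed disc $f$ is
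a uniform limit of wide sense polynomials of degree less than $N$, so it is one
itself.

If $\varphi_{\bs{A}\rvc{s}}$ has no zeros, then neither has any of its factors.
In that case (\ref{eqn:forms}) holds on all of $\CC^p$, and the disc may be
arbitrarily large.

(ii) Take $\bs{a}=\bs{a}_k$. Then $\rv{r}_{\bs{a}}=0$, so by (i)
$\psi_{\rv{s}_{\bs{a}}}$ is a wide sense polynomial near the origin. Since
$\rv{s}_{\bs{a}}$ is the sum of $\rv{s}_k$ and an r.v. independent of it,
Lemma~\ref{lem:MC} in the Appendix shows that $\rv{s}_k$ is normal.
\end{IEEEproof}

Suppose that neither matrix has collinear columns and that
$\bs{b}_l=c\,\bs{a}_k\neq\bs{0}$. Then (i) says that
$\psi_{\rv{s}_k}-\psi_{c\rv{r}_l}$ is a wide sense polynomial near the origin.
This is \cite[Theorem~5(ii)]{EK}, where the scale $c$ is left implicit. The need
for this constant in the real theorem is pointed out in \cite{Forre}.

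\begin{corollary}[Complex Darmois-Skitovich \cite{TheisSP,EK}]\label{cor:DS}
Let $\rv{s}_1,\ldots,\rv{s}_n$ be independent complex r.v.s and let
$\alpha_k,\beta_k\in\CC$. If $\rv{x}_1=\sum_k\alpha_k\rv{s}_k$ and
$\rv{x}_2=\sum_k\beta_k\rv{s}_k$ are independent, then $\rv{s}_k$ is normal
whenever $\alpha_k\beta_k\neq0$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:general}(ii) with $\bs{a}_k=(\alpha_k,\beta_k)^T$,
$\bs{B}=\bs{I}_2$ and $\rvc{r}=(\rv{x}_1,\rv{x}_2)^T$.
\end{IEEEproof}

\begin{remark}
As is well known, Corollary~\ref{cor:DS} contains Cram\'er's theorem. Indeed, if
$\rv{s}_1+\rv{s}_2$ is normal and $\rv{s}_3$ is a copy of this sum independent
of $(\rv{s}_1,\rv{s}_2)$, then the two forms $\rv{s}_1+\rv{s}_2\pm\rv{s}_3$ are
independent. Any proof of separability through the Darmois-Skitovich theorem
therefore carries Cram\'er's theorem with it. Theorem~\ref{thm:square} avoids
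this cost.
\end{remark}

\section{Complex ICA Models}\label{sec:ica}

We recall the three properties studied in \cite{EK} in Section~\ref{ssc:defs},
and prove the corresponding theorems in
Sections~\ref{ssc:sep}--\ref{ssc:uni}.

\subsection{Definitions}\label{ssc:defs}

In the model (\ref{eqn:model}), $\rvc{s}$ consists of $m$ independent
nondegenerate complex r.v.s, and $\bs{A}$ is a $p\times m$ matrix whose columns
are nonzero and pairwise noncollinear. Such a pair $(\bs{A},\rvc{s})$ is a
\emph{representation} of $\rvc{x}$. It is \emph{proper} if it also meets the
further hypotheses placed on the model in the theorem at hand. The model is
\begin{enumerate}[(i)]
\item \emph{separable}, if some $m\times p$ matrix $\bs{W}$ makes the components
  of $\bs{W}\rvc{x}$ independent and nondegenerate, and every such $\bs{W}$
  satisfies $\bs{W}\rvc{x}=\bs{M}\rvc{s}$ for a monomial matrix $\bs{M}$;
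\item \emph{identifiable}, if the mixing matrices of any two proper
  representations have the same columns up to order and complex scale;
\item \emph{unique}, if it is identifiable and the sources of any two proper
  representations have the same distributions up to order, location and complex
  scale.
\end{enumerate}
Nondegeneracy in (i) excludes trivial choices such as $\bs{W}=\bs{0}$. In
\cite{EK} it follows from the standing assumption that r.vc.s are full. By (F1),
the conclusion in (i) is equivalent to $\bs{W}\bs{A}$ being monomial.

\subsection{Separability}\label{ssc:sep}

\begin{theorem}[Separability]\label{thm:sep}
The model (\ref{eqn:model}) is separable if and only if $\bs{A}$ has full column
rank and the normal sources have pairwise different circularity coefficients.
\end{theorem}
\begin{IEEEproof}
Assume the two conditions. A left inverse of $\bs{A}$ gives independent
nondegenerate components. For any $\bs{W}$ that does so, $\bs{W}\bs{A}$ is
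monomial by Theorem~\ref{thm:square}.

Conversely, let the model be separable. Some $\bs{W}\bs{A}$ is monomial, so
$\bs{A}$ has full column rank and a left inverse $\bs{L}$. Suppose that two
sources, say $\rv{s}_1$ and $\rv{s}_2$, are normal with the same circularity
coefficient $\lambda$. Choose $c_1,c_2\in\CC$ such that $\cov[c_k\rv{s}_k]=1$
and $\pcov[c_k\rv{s}_k]=\lambda$. Up to location, $c_1\rv{s}_1$ and
$c_2\rv{s}_2$ are independent copies of one normal r.v., so their sum and
difference are independent and nondegenerate. Let $\bs{B}$ be the matrix that
replaces $\rv{s}_1,\rv{s}_2$ by this sum and difference and keeps the other
sources. Then $\bs{W}=\bs{B}\bs{L}$ gives independent nondegenerate components,
although $\bs{W}\bs{A}=\bs{B}$ is not monomial. This is a contradiction.
\end{IEEEproof}

\begin{example}
Let the sources be a real Cauchy r.v., an r.v. uniform on $\{\pm1,\pm\jmath\}$,
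a circular normal r.v. ($\lambda=0$) and a real normal r.v. ($\lambda=1$). Every
mixture of full column rank is separable. Here $\rvc{s}$ has neither a density
nor a twice differentiable c.f., so the Hessian arguments cited in
Section~\ref{sec:intro} do not apply.
\end{example}

\subsection{Identifiability}\label{ssc:ide}

\begin{theorem}[Identifiability]\label{thm:ide}
Each of the following conditions makes the model (\ref{eqn:model})
identifiable.
\begin{enumerate}[(i)]
\item No source is normal.
\item The mixing matrix has full column rank, and the normal sources have
  pairwise different circularity coefficients.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $(\bs{A},\rvc{s})$ and $(\bs{B},\rvc{r})$ be proper representations.

(i) Apply Theorem~\ref{thm:general}(ii), and apply it again with the
representations interchanged.

(ii) By (F1), each of $\bs{c}^T\bs{A}=\bs{0}$ and $\bs{c}^T\bs{B}=\bs{0}$ is
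equivalent to $\bs{c}^T\rvc{x}$ being degenerate. So $\bs{A}$ and $\bs{B}$ have
the same column space. Both have full column rank, and hence
\begin{equation}\label{eqn:change}
  \bs{A}=\bs{B}\bs{M},\qquad \rvc{r}\eqd\bs{M}\rvc{s}
\end{equation}
for a square matrix $\bs{M}$. By Theorem~\ref{thm:square}, $\bs{M}$ is monomial.
\end{IEEEproof}

\subsection{Uniqueness}\label{ssc:uni}

The c.f. of a complex r.v. is called \emph{analytic} if, near the origin, it is
a convergent power series in the real and imaginary parts of its argument.

\begin{theorem}[Uniqueness]\label{thm:uni}
Each of the following conditions makes the model (\ref{eqn:model}) unique.
\begin{enumerate}[(i)]
\item The model is separable.
\item The source c.f.s are all analytic or all free of zeros, and none of them
  has the form $\varphi_1\exp(\mathcal{P})$, where $\varphi_1$ is a c.f. and
  $\mathcal{P}$ is a wide sense polynomial of degree two or more.
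\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) By Theorem~\ref{thm:sep} the condition of Theorem~\ref{thm:ide}(ii) holds.
The claim is then (\ref{eqn:change}) with $\bs{M}$ monomial.

(ii) A nondegenerate normal c.f. has the excluded form, so the model is
identifiable by Theorem~\ref{thm:ide}(i). After permuting and rescaling the
sources, two proper representations are therefore $(\bs{A},\rvc{s})$ and
$(\bs{A},\rvc{r})$. Theorem~\ref{thm:general}(i) with $\bs{a}=\bs{a}_k$ gives
\begin{equation}\label{eqn:factor}
  \varphi_{\rv{s}_k}(u)=\varphi_{\rv{r}_k}(u)\exp\bigl(\mathcal{P}(u)\bigr)
\end{equation}
near the origin, where $\mathcal{P}=\psi_{\rv{s}_k}-\psi_{\rv{r}_k}$ is a wide
sense polynomial.

Equation~(\ref{eqn:factor}) extends to all of $\CC$. If the source c.f.s of
either representation have no zeros, this is part of
Theorem~\ref{thm:general}(i). Otherwise all source c.f.s are analytic. By
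Lemma~\ref{lem:strip} in the Appendix, both sides are then real-analytic along
every real line through the origin, so they agree on the whole line.

By hypothesis, $\mathcal{P}$ thus has degree at most one. Since
$\mathcal{P}(0)=0$ and $\mathcal{P}(-u)=\mathcal{P}(u)^*$, we have
$\mathcal{P}(u)=\jmath\re(u\mu)$ for some $\mu\in\CC$. That is,
$\rv{s}_k\eqd\rv{r}_k+\mu$.
\end{IEEEproof}

\section{Conclusion}

The separability criterion for complex ICA has been derived, for arbitrary
source distributions, from one second difference taken along a source axis and
an output axis. Apart from linear algebra, the argument needs only Cauchy's
functional equation and basic facts about moments. It also gives identifiability
and uniqueness for mixing matrices of full column rank. Derivatives of higher
order and entire functions enter only for general linear forms, where a single
characterization theorem yields the complex Darmois-Skitovich theorem and the
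remaining conditions for identifiability and uniqueness.

\appendix[Two Lemmas on Analytic Characteristic Functions]

Neither lemma is used for separability. The first is standard. The second
combines the theorems of Marcinkiewicz and Cram\'er, and its proof merges their
classical proofs \cite{Lukacs,LinnikOstrovskii}, both of which rest on the first
inequality in (\ref{eqn:ridge}). For a real r.v. $\rv{x}$, write
$M_{\rv{x}}(\zeta)=\E\exp(\zeta\rv{x})$.

\begin{lemma}\label{lem:strip}
Suppose that the c.f. of a real r.v. $\rv{x}$ agrees near $0$ with a power
series of radius of convergence $R\in(0,\infty]$. Then $M_{\rv{x}}$ is finite
and holomorphic in the strip $|\re\zeta|<R$. In particular, the c.f. is
real-analytic on the whole real line.
\end{lemma}
\begin{IEEEproof}
By (F3) the series is $\sum_n\E[\rv{x}^n](\jmath t)^n/n!$. Hence
$\E\cosh(t\rv{x})=\sum_n\E[\rv{x}^{2n}]t^{2n}/(2n)!$ is finite for $0<t<R$. This
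justifies differentiating $M_{\rv{x}}$ under the expectation.
\end{IEEEproof}

\begin{lemma}\label{lem:MC}
If $\rv{s}$ and $\rv{r}$ are independent complex r.v.s and
$\psi_{\rv{s}+\rv{r}}$ is a wide sense polynomial near the origin, then $\rv{s}$
is normal.
\end{lemma}
\begin{IEEEproof}
Fix $u\in\CC$, and put $\rv{x}=\re(u\rv{s})$ and $\rv{y}=\re(u\rv{r})$. Near $0$
the c.f. of $\rv{x}+\rv{y}$ is the exponential of a polynomial. By
Lemma~\ref{lem:strip}, $M_{\rv{x}}(t)M_{\rv{y}}(t)=M_{\rv{x}+\rv{y}}(t)$ is
finite for all real $t$. Thus $M_{\rv{x}}$ and $M_{\rv{y}}$ are entire, and by
the identity theorem $M_{\rv{x}}M_{\rv{y}}=\exp Q$ for a polynomial $Q$. In
particular $M_{\rv{x}}$ has no zeros. So $M_{\rv{x}}=\exp K$, where
$K(\zeta)=\sum_{n\geq1}k_n\zeta^n$ is entire and is real on the real axis.

Let $t=\re\zeta$. The bound $|M_{\rv{x}}(\zeta)|\leq M_{\rv{x}}(t)$ and Jensen's
inequality $M_{\rv{y}}(t)\geq\exp(t\E\rv{y})$ give
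\begin{equation}\label{eqn:ridge}
  \re K(\zeta)\leq K(t)\leq\re Q(t)-t\E\rv{y}.
\end{equation}
Hence $H(\rho)=\max_{|\zeta|=\rho}\re K(\zeta)$ grows at most polynomially in
$\rho$. For $n\geq1$,
\[
  |k_n|\rho^n=\frac1\pi\Bigl|\int_0^{2\pi}
  \bigl(H(\rho)-\re K(\rho e^{\jmath\theta})\bigr)
  e^{-\jmath n\theta}d\theta\Bigr|\leq2H(\rho),
\]
because the bracket is nonnegative and has mean $H(\rho)$. Letting
$\rho\to\infty$ shows that $K$ is a polynomial.

Suppose that its degree is $d\geq3$. The equation $k_d\omega^d=|k_d|$ has $d$
roots on the unit circle, so it has a nonreal root $\omega$. Put
$\zeta=\rho\omega$ in the first inequality of (\ref{eqn:ridge}), divide by
$\rho^d$, and let $\rho\to\infty$. The result is
$|k_d|\leq|k_d|\,|\re\omega|^d<|k_d|$, which is impossible. Thus $K$ has degree
at most two, and $\re(u\rv{s})$ is normal for every $u$.
\end{IEEEproof}

\begin{thebibliography}{99}

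\bibitem{Comon}
P.~Comon, ``Independent component analysis, a new concept?''
\emph{Signal Processing}, vol.~36, no.~3, pp.~287--314, 1994.

\bibitem{EK}
J.~Eriksson and V.~Koivunen, ``Complex random vectors and ICA models:
Identifiability, uniqueness, and separability,''
\emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, pp.~1017--1029, 2006.
Theorem numbers refer to arXiv:cs/0512063.

\bibitem{KLR}
A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao,
\emph{Characterization Problems in Mathematical Statistics}.
New York: Wiley, 1973.

\bibitem{TheisSP}
F.~J. Theis, ``Uniqueness of complex and multidimensional independent component
analysis,'' \emph{Signal Processing}, vol.~84, no.~5, pp.~951--956, 2004.

\bibitem{Forre}
P.~Forr\'e, ``Foundations of independent component analysis,''
arXiv:2608.13229, 2026.

\bibitem{TheisNC}
F.~J. Theis, ``A new concept for separability problems in blind source
separation,'' \emph{Neural Computation}, vol.~16, no.~9, pp.~1827--1850, 2004.

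\bibitem{TheisEU}
F.~J. Theis, ``Uniqueness of real and complex linear independent component
analysis revisited,'' in \emph{Proc. EUSIPCO}, Vienna, 2004, pp.~1705--1708.

\bibitem{Lin}
J.~K. Lin, ``Factorizing multivariate function classes,'' in
\emph{Advances in Neural Information Processing Systems 10}, 1997.

\bibitem{HKM}
A.~Hyv\"arinen, I.~Khemakhem, and R.~Monti, ``Identifiability of
latent-variable and structural-equation models: From linear to nonlinear,''
arXiv:2302.02672, 2023.

\bibitem{BBS}
S.~Buchholz, M.~Besserve, and B.~Sch\"olkopf, ``Function classes for
identifiable nonlinear independent component analysis,''
arXiv:2208.06406, 2022.

\bibitem{Lukacs}
E.~Lukacs, \emph{Characteristic Functions}, 2nd~ed. London: Griffin, 1970.

\bibitem{Billingsley}
P.~Billingsley, \emph{Probability and Measure}, 3rd~ed. New York: Wiley, 1995.

\bibitem{DiaconisShahshahani}
P.~Diaconis and M.~Shahshahani, ``On nonlinear functions of linear
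combinations,'' \emph{SIAM J. Sci. Statist. Comput.}, vol.~5, no.~1,
pp.~175--191, 1984.

\bibitem{GhuryeOlkin}
S.~G. Ghurye and I.~Olkin, ``A characterization of the multivariate normal
distribution,'' \emph{Ann. Math. Statist.}, vol.~33, no.~2, pp.~533--541, 1962.

\bibitem{Almira}
J.~M. Almira, ``Characterization of polynomials as solutions of certain
functional equations,'' arXiv:1702.00875, 2017.

\bibitem{LinnikOstrovskii}
Yu.~V. Linnik and I.~V. Ostrovskii,
\emph{Decomposition of Random Variables and Vectors}.
Providence, RI: Amer. Math. Soc., 1977.

\end{thebibliography}

\end{document}
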